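# Limits of Interference Alignment over 3-User Classical-Quantum Interference Channels with Reordered Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset codes help on a 3-user classical-quantum interference channel (3-CQIC) because two interfering codewords add, symbol by symbol, to a word of a small code. We ask what remains of this gain when symbols are reordered within frames of length $L$, in a way known only to the receivers. For binary additive 3to1-CQICs with symmetric, possibly non-commuting links, we determine all rates that the interferers can attain while user 1 keeps its interference-free capacity. The answer holds for every $L$ and every reordering law, and depends on that law only through which symbols can collide. We then let $L\to\infty$ under uniform reordering. On any 3-CQIC satisfying two non-degeneracy conditions, the interference-free rates are achievable exactly when each receiver can decode all the users it hears. For two classes of 3to1-CQICs, one commuting and one allowing non-commuting states, we find the entire limiting capacity region and show that unstructured codes achieve it. All converses apply to arbitrary codes.

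## I. Introduction

A structured code for a network rests on an agreement between distant encoders. For coset codes this agreement has two parts: the encoders share a linear code, and they know which of their symbols the channel will combine. This article measures the value of the second part.

Atif, Padakandla and Pradhan [1] studied 3to1-CQICs, in which only receiver (Rx) 1 suffers interference. Transmitters (Txs) 2 and 3 use cosets of one linear code, and Rx 1 decodes the sum of their codewords. In the examples of [1], all three users thereby attain their interference-free capacities. We ask what any code can achieve if the symbols may arrive out of order.

The question also bears on the claim that structure is necessary. The classical work [2] and the quantum works [1], [3] compare coset codes with particular inner bounds built from i.i.d. codebooks. Bandemer, El Gamal and Kim [4] found the optimal rates of i.i.d. superposition ensembles under optimal decoding. These results leave other ensembles open. A converse for the reordered channel covers every ensemble that is invariant under separate permutations of the users' coordinates.

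The closest converses for arbitrary codes that we know concern other situations. Heidari, Shirani and Pradhan [5] proved that near-closure under addition is necessary on a multiple access channel with feedback. Davoodi and Jafar [6] showed that channel uncertainty destroys alignment at the level of degrees of freedom. Cadambe and Jafar [7] identified many-to-one channels on which random coding is optimal.

We present our findings in three steps.

- **Any reordering law (Thm. 1).** For binary additive channels with symmetric links, we find the face of the capacity region on which user 1 loses no rate. When the possible collisions connect a whole frame, at most one bit per frame can be aligned on this face, however rare the reorderings are.
- **General channels, long frames (Thm. 2).** Under uniform reordering and two non-degeneracy conditions, the very strong interference conditions of [8], [9], in their three-user form, are necessary as well as sufficient for the interference-free rates.
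- **Entire regions, long frames (Thms. 3 and 4).** Under uniform reordering, message splitting with superposition is optimal for commuting 3to1-CQICs in which an unconstrained Tx 1 acts additively. The two-user counterpart, which needs no reordering, is due to Liu and Goldsmith [10]. We also find the region of the additive channels of Thm. 1 when the direct links of users 2 and 3 are sufficiently noisy.

We do not determine the entire region for finite $L$ or for general channels.

Several ideas are borrowed. Replacing a good code by i.i.d. noise through a transportation inequality is due to Polyanskiy and Wu [11]. Sec. V combines the Csiszár–Körner telescoping identity [12] with the pinning method of Montanari [13], in the spirit of the interpolation arguments of [14].

## II. Preliminaries and Problem Statement

Alphabets and dimensions are finite, and logarithms are binary. We write $H$ for von Neumann entropy, $h_b$ for binary entropy, $*$ for binary convolution, and $F(A,B)=\|\sqrt A\sqrt B\|_1$ for the fidelity of positive operators. Standard facts on entropy, fidelity, typicality and gentle measurement are in [15].

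A 3-CQIC is a family of states $\rho_{x_1x_2x_3}$ on $Y_1Y_2Y_3$ together with cost functions $\kappa_j$. It is a 3to1-CQIC if the marginal on $Y_k$ depends only on $x_k$ for $k=2,3$. Codes and achievable rate-cost vectors are as in [1, Defns. 1, 2]. In particular, encoders are deterministic, and error and cost are averaged over messages.

**Definition 1.** Let $\mu$ be a PMF on triples of permutations of $[L]$. The *$\mu$-reordered channel* divides a block of length $n=NL$ into $N$ frames. In each frame it draws an independent triple $(\pi_1,\pi_2,\pi_3)\sim\mu$, and slot $t$ carries symbol number $\pi_j(t)$ of Tx $j$. The collection $\Pi$ of all these permutations is given to the Rxs only.

Let $\mathcal C_\mu$ be the closed set of achievable rate-cost vectors, normalized per slot. Write $\mathcal C_L$ when $\mu$ is uniform. Let $\mathcal C_\infty$ be the set of limits of sequences of points of $\mathcal C_{L_i}$ with $L_i\to\infty$.

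For a code, $X_j$ denotes the random codeword of Tx $j$, and $\tilde X_j$ its reordered version.

*Remark.* Suppose the joint law of three random codebooks is unchanged when the coordinates of any one of them are permuted within frames. Reordering then leaves the expected error under optimal decoding unchanged, so whatever the ensemble achieves lies in $\mathcal C_L$. Examples are i.i.d. superposition codes, coset codes with independent uniform generator matrices and dithers, and arbitrary codes followed by independent uniform interleavers.

**Definition 2.** A *symmetric link* $W=(\omega_0,\omega_1)$ is a pair of states that are exchanged by conjugation with some unitary $\Theta$. The capacity of its $\ell$-fold repetition is
$$\chi_\ell(W)=H\big(\tfrac12\omega_0^{\otimes\ell}+\tfrac12\omega_1^{\otimes\ell}\big)-\ell H(\omega_0)\le 1 .$$
An *additive 3to1-CQIC* has binary inputs and symmetric links $W_j=(\omega^{(j)}_0,\omega^{(j)}_1)$, with $\omega^{(1)}_0\ne\omega^{(1)}_1$. Rx 1 obtains $\omega^{(1)}_{x_1\oplus x_2\oplus x_3}$, and Rx $k$ obtains $\omega^{(k)}_{x_k}$ for $k=2,3$. The only cost is $\kappa_1(x)=x$, with budget $\tau\in(0,\frac12]$.

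For such a channel, let $W_0$ be the symmetric link
$$\omega^{(0)}_b=(1-\tau)\omega^{(1)}_b+\tau\omega^{(1)}_{b\oplus1}.$$
Rx 1 sees the interference through $W_0$ when it treats its own signal as noise. Put $c_j=\chi_1(W_j)$. The interference-free capacities of the three users are $c_1-c_0$, $c_2$ and $c_3$.

**Definition 3.** The *collision graph* of $\mu$ is the bipartite graph on two copies of $[L]$ with an edge $(\pi_2(t),\pi_3(t))$ for every $t\in[L]$ and every triple in the support of $\mu$. It contains a perfect matching, so each component has equally many vertices on the two sides. Call these numbers $\ell_1,\dots,\ell_m$, and put
$$a(W)=\frac1L\sum_{i=1}^m\chi_{\ell_i}(W).$$

### A. Illustration of the Central Idea

Take $L=2$, and suppose the two symbols of Tx 3 are occasionally swapped. If Txs 2 and 3 send $(x,x')$ and $(y,y')$, the interference is either $(x\oplus y,\,x'\oplus y')$ or $(x\oplus y',\,x'\oplus y)$.

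We shall see that user 1 loses no rate only if Rx 1 can predict the interference in a typical frame from the other frames. Those frames carry no information about whether this frame is swapped, so Rx 1 must be able to predict both words. It then knows $x\oplus x'$ and $y\oplus y'$ separately, even in frames where no swap occurs. Only a simultaneous flip of all four bits remains invisible. Alignment is thus confined to a repetition code.

## III. Exact Rates for Additive 3to1-CQICs

**Theorem 1.** Consider an additive 3to1-CQIC, any $L$ and any $\mu$. Let $a=\min\{a(W_0),a(W_2),a(W_3)\}$. The triple $(c_1-c_0,R_2,R_3)$ is achievable on the $\mu$-reordered channel with budget $\tau$ if and only if
$$R_2\le c_2,\qquad R_3\le c_3,\qquad R_2+R_3-\min\{R_2,R_3,a\}\le c_0. \tag{1}$$

**Example 1.** Let $W(d)$ have states $(1-d)\sigma_b+d\sigma_{b\oplus1}$. Take either $\sigma_b=|b\rangle\langle b|$ or the non-commuting pair
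$$\sigma_0=\begin{bmatrix}2/3&0\\0&1/3\end{bmatrix},\qquad \sigma_1=\begin{bmatrix}1/2&1/6\\1/6&1/2\end{bmatrix},$$
which the Hadamard gate exchanges. Setting $W_1=W(\delta_1)$ and $W_2=W_3=W(\delta)$, with $\delta_1,\delta\in(0,\frac12)$, gives the two examples of [1]. Here $W_0=W(\tau*\delta_1)$.

At $R_2=R_3=c_2$, (1) forces $c_0\ge c_2$. Then $W(\delta)$ is a degraded version of $W_0$, so $a=a(W(\delta))$. Hence all three users attain their capacities if and only if
$$\chi_1(W(\tau*\delta_1))\ \ge\ 2\chi_1(W(\delta))-\frac1L\sum_{i=1}^m\chi_{\ell_i}(W(\delta)).$$

- Without reordering this reads $\tau*\delta_1\le\delta$. The sufficient condition of [1, Ex. 2] is therefore necessary.
- For $\ell\ge2$ we have $\chi_\ell<\ell\chi_1$, since the mixture defining $\chi_\ell$ is not a product state. So at the operating point $\tau*\delta_1=\delta$ of [1], any randomness in the pairing of the interferers' symbols makes the three capacities unattainable together.
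- If the collision graph is connected, the threshold is within $1/L$ of the one for decoding both interfering messages. A rare swap of a random adjacent pair of Tx 3's symbols already makes the graph connected.

*Proof of Theorem 1.* We give the code, its analysis, and then the converse.

The $N$ frames contain $Nm$ components in all. For $b\in\mathbb F_2^{Nm}$, let $\iota_k(b)\in\mathbb F_2^n$ write each bit of $b$ on user $k$'s side of the corresponding component. Colliding symbols lie in the same component. Therefore $\iota_2(b)$ and $\iota_3(b)$ become *the same word* after reordering. We call this word $\iota_0(b)$. It repeats the bit of a component of size $\ell_i$ in $\ell_i$ slots.

### A. Encoding Technique

Assume (1), put $R_0=\min\{R_2,R_3,a\}$, and fix a small $\epsilon>0$. Tx 1 uses an i.i.d. $\mathrm{Ber}(\tau)$ codebook of rate $c_1-c_0-\epsilon$.

For $k=2,3$, Tx $k$ splits its message into an index $m_k$ of rate $(R_k-R_0-\epsilon)^+$ and a binary vector $w_k$ of length $\lfloor n(R_0-\epsilon)^+\rfloor$. It sends
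$$A_k(m_k)\oplus\iota_k(w_k\mathbf G).$$
The words $A_k(m_k)$ are independent and uniform on $\mathbb F_2^n$. The uniform binary matrix $\mathbf G$ is common to both users. The interference at Rx 1 is
$$\tilde A_2(m_2)\oplus\tilde A_3(m_3)\oplus\iota_0\big((w_2\oplus w_3)\mathbf G\big). \tag{2}$$

### B. Decoding Description and Error Analysis

All three Rxs use the following lemma, which is proved in Sec. VI.

**Lemma 1.** Let $W$ be a symmetric link. Partition $[n]$ into blocks, $N$ for each of the sizes $\ell_1,\dots,\ell_m$, and let $\Lambda$ be the group of words that are constant on blocks. Consider a random codebook whose words $x(i)$ are each uniform on $\mathbb F_2^n$. Suppose that, for every $i$, each $i'\ne i$ is of one of two kinds:

1. Given $x(i)$, the word $x(i')$ is uniform on $\mathbb F_2^n$. There are at most $2^{n(\chi_1(W)-\epsilon)}$ such $i'$.
2. Given $x(i)$, the word $x(i')$ is uniform on $x(i)\oplus\Lambda$. There are at most $2^{n(a(W)-\epsilon)}$ such $i'$.

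Then there is a POVM that recovers $i$ from the output of $W^{\otimes n}$ with expected error tending to zero as $N\to\infty$, uniformly in $i$ and in the partition.

Fix $\Pi$. Rx $k\in\{2,3\}$ undoes its permutations and applies the lemma to $W_k$. An index with a different $m_k$ is of the first kind, and one that differs only in $w_k$ is of the second. The counting conditions follow from $R_k\le c_k$ and $R_0\le a(W_k)$.

Averaged over the codebook of Tx 1, the channel from the word (2) to Rx 1 is $W_0^{\otimes n}$. Rx 1 applies the lemma with index $(m_2,m_3,w_2\oplus w_3)$. An index with a different pair $(m_2,m_3)$ is of the first kind, and the others are of the second. The counting conditions follow from $R_2+R_3-R_0\le c_0$ and $R_0\le a(W_0)$.

By the gentle measurement lemma, this step disturbs the state negligibly on average. Rx 1 then removes the interference with $\Theta^\dagger$, undoes the permutations of Tx 1, and applies a point-to-point decoder for $W_1$. The cost of the random codebook concentrates at $\tau$, so a good deterministic code exists. Letting $\epsilon\to0$ proves achievability.

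### C. Converse

The bounds $R_k\le c_k$ are the point-to-point converses. For the last bound, take a sequence of codes that achieves the triple, with $L$ fixed and $N\to\infty$.

*Step 1: Tx 1 can be replaced by noise.* We use the quantum Wasserstein norm $\|\cdot\|_W$ on $n$ systems of dimension $d$. It is invariant under permutations of the systems and under single-system unitaries. For a product state $\sigma$ it satisfies
$$\|\rho-\sigma\|_W\le\sqrt{\tfrac{n\ln2}{2}\,D(\rho\|\sigma)}.$$
These facts are from [16]. By [17], any two states with $\|\rho-\sigma\|_W=nw$ satisfy
$$|H(\rho)-H(\sigma)|\le n\big[h_b(w)+w\log(d^2-1)\big]. \tag{3}$$

Let $\rho$ be the average output of the code of Tx 1 through $W_1^{\otimes n}$, and let $\sigma=(\omega^{(0)}_0)^{\otimes n}$. The function $f(p)=H\big((1-p)\omega^{(1)}_0+p\,\omega^{(1)}_1\big)$ is concave and symmetric about $\frac12$, so $f'(\tau)\ge0$. Also $c_1-c_0=f(\tau)-f(0)$. Fano's inequality gives
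$$H(\rho)-nf(0)=I(X_1;Y_1^n|X_2X_3\Pi)\ge I(X_1;Y_1^n|\Pi)\ge n(f(\tau)-f(0))-o(n).$$
If $\tau_n\le\tau+o(1)$ is the cost of the code, then $-\operatorname{tr}\rho\log\sigma=n[f(\tau)+(\tau_n-\tau)f'(\tau)]$. Thus $D(\rho\|\sigma)=o(n)$, and so $\|\rho-\sigma\|_W=o(n)$.

Let $\bar Y$ be the output at Rx 1 when $\tilde X_1$ is replaced by an independent i.i.d. $\mathrm{Ber}(\tau)$ word $\bar X$. Given $\Pi$, the states of $Y_1^n$ and $\bar Y$ arise from $\rho$ and $\sigma$ by the same permutation and the same mixture of product unitaries. By convexity of the norm and (3),
$$H(Y_1^n|\Pi)=H(\bar Y|\Pi)+o(n).$$
Moreover $H(Y_1^n|X_1\Pi)=H(\bar Y|\bar X\Pi)$, because a known input of Tx 1 can be removed by a unitary. Hence $I(\bar X;\bar Y|\Pi)\ge n(c_1-c_0)-o(n)$. Since $I(\bar X;\bar YX_2X_3|\Pi)=n(c_1-c_0)$, we obtain
$$I(X_2X_3;\bar X\,|\,\bar Y\Pi)=o(n). \tag{4}$$

*Step 2: Rx 1 learns every interference word that could have occurred.* For a classical event $\mathsf A$ and a system $E$, let $\eta_{\mathsf A}$ be $\mathbb P(\mathsf A)$ times the state of $E$ given $\mathsf A$. Define the overlap
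$$\Omega(\mathsf A,\mathsf A'|E)=F(\eta_{\mathsf A},\eta_{\mathsf A'}).$$
It has the following properties.

- **(P1)** $\Omega(\mathsf A,\mathsf A'|EE')\le\Omega(\mathsf A,\mathsf A'|E)\le\sqrt{\mathbb P(\mathsf A)\mathbb P(\mathsf A')}$. For classical $J$, the overlap $\Omega(\mathsf A,\mathsf A'|JE)$ equals $\sum_j\Omega(\mathsf A\cap\{J=j\},\mathsf A'\cap\{J=j\}|E)$.
- **(P2)** $\Omega$ is monotone and subadditive in each event. This holds because $\operatorname{tr}\sqrt A\le\operatorname{tr}\sqrt{A+B}\le\operatorname{tr}\sqrt A+\operatorname{tr}\sqrt B$ for $A,B\ge0$.
- **(P3)** Let $G$ take $q$ values, and put $e=\sum_{g\ne g'}\Omega(G=g,G=g'|E)$. Then $H(G|E)\le(2+\log q)\sqrt e$. Indeed, some measurement of $E$ finds $G$ with error at most $e$ [18], and Fano's inequality applies with $h_b(x)\le2\sqrt x$.

The next lemma is proved in Sec. VI. The subscript $\sim t$ means all coordinates other than $t$.

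**Lemma 2.** Let $s\mapsto\zeta_s^{KY}$ be a CQ channel. Let $s,s'$ be letters with
$$\gamma:=F(\zeta^Y_s,\zeta^Y_{s'})-F(\zeta^{KY}_s,\zeta^{KY}_{s'})>0.$$
Send a random word $S^M$, jointly distributed with any classical variable $C$, through $M$ copies of the channel. Then
$$\frac1M\sum_{t=1}^M\Omega\big(S_t=s,\,S_t=s'\,\big|\,K_{\sim t}Y_{\sim t}C\big)\le\frac2\gamma\sqrt{\frac{I(S^M;K^M|Y^MC)}M}.$$

We apply it with one frame as a letter and $C$ trivial. Here $s$ consists of the frames of Txs 2 and 3, $K$ is the frame of $\bar X$, and $Y$ is the frame of $\bar Y$ together with its permutations $\pi$.

Put $F_j=F(\omega^{(j)}_0,\omega^{(j)}_1)$. Joint concavity of the fidelity gives $F_0\ge(1-2\tau)F_1+2\tau>F_1$. Let $d_\pi$ be the Hamming distance between the interference words produced by $s$ and $s'$ under $\pi$. Then, with $0^0=1$,
$$\gamma=\sum_\pi\mu(\pi)\big(F_0^{d_\pi}-F_1^{d_\pi}\big).$$
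This is positive unless $s\oplus s'$ is constant on each component of the collision graph.

Choose a vertex on each side of every component. Let $B_k\in\mathbb F_2^{Nm}$ list the bits of $X_k$ at the chosen vertices, and put $A_k=X_k\oplus\iota_k(B_k)$. Define
$$G=(A_2,\,A_3,\,B_2\oplus B_3).$$
Two letters $s,s'$ give different values to a frame of $G$ exactly when $\gamma>0$. By (4), Lemma 2, (P2), (P3) and subadditivity over frames, $H(G|\bar X\bar Y\Pi)=o(n)$. A second use of (4) gives
$$H(G|\bar Y\Pi)=o(n). \tag{5}$$

*Step 3: counting.* Put $h_k=H(B_k|A_k)$. Fano's inequality gives $H(X_k)=nR_k+o(n)$ and $H(X_k|Y_k^n\Pi)=o(n)$. Given $A_k$, the bits of $B_k$ reach Rx $k$ through repetition channels, up to known unitaries. Therefore
$$h_k\le n\min\{R_k,a(W_k)\}+o(n).$$
Given $(A_2,A_3,\Pi)$, the bits of $B_2\oplus B_3$ reach $\bar Y$ in the same way. Independence of the two users and (5) give
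$$\max\{h_2,h_3\}\le H(B_2\oplus B_3|A_2A_3)\le na(W_0)+o(n).$$
Thus $\min\{h_2,h_3\}\le n\min\{R_2,R_3,a\}+o(n)$. Finally, (5) and $I(G;\bar Y|\Pi)\le nc_0$ yield
$$\begin{aligned}nc_0+o(n)\ \ge\ H(G)&\ge H(A_2)+H(A_3)+\max\{h_2,h_3\}\\&=H(X_2)+H(X_3)-\min\{h_2,h_3\}.\end{aligned}$$
This proves (1). ∎

## IV. Interference-Free Rates over a General 3-CQIC

We now drop additivity and allow interference at every Rx. For a product PMF $p=p_1p_2p_3$ and $\{j,k,l\}=[3]$, put $I_j(p)=I(X_j;Y_j|X_kX_l)$. Let $\mathcal N_j$ be the set of users that Rx $j$ hears, that is, the $k\ne j$ such that $\rho^{Y_j}$ depends on $x_k$. We impose two conditions on $p$.

- **(U)** The PMF $p$ has full support. For some $\lambda_j,\nu_j\ge0$, it is the unique product PMF maximizing $\sum_j[\lambda_jI_j(p)-\nu_j\mathbb E\kappa_j(X_j)]$.
- **(S)** For every $j$, every $k\in\mathcal N_j$ and all distinct letters $u,u'$ of user $k$, the third user has a letter $v$ such that
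$$F\Big(\sum_xp_j(x)\rho^{Y_j}_{x,u,v},\ \sum_xp_j(x)\rho^{Y_j}_{x,u',v}\Big)>\sum_xp_j(x)F\big(\rho^{Y_j}_{x,u,v},\rho^{Y_j}_{x,u',v}\big).$$
Here the inputs are listed in the order $j,k,l$.

The weak inequality in (S) always holds by joint concavity, so (S) excludes only its equality cases.

**Theorem 2.** Let $p$ satisfy (U) and (S) for a given 3-CQIC. Put $R_j=I_j(p)$ and $\tau_j=\mathbb E_p\kappa_j(X_j)$. The following are equivalent.

(a) $(\underline R,\underline\tau)\in\mathcal C_\infty$.

(b) $(\underline R,\underline\tau)\in\mathcal C_\mu$ for every $L$ and $\mu$.

(c) Under $p$, we have $\sum_{k\in\mathcal T}R_k\le I(X_{\mathcal T};Y_j|X_{\mathcal N_j\setminus\mathcal T})$ for all $j$ and all $\mathcal T\subseteq\mathcal N_j$.

**Example 2.** In Example 1, replace $x_2\oplus x_3$ by $x_2\vee x_3$, a non-additive form of interference studied classically in [2]. Give each Tx a Hamming budget $\tau_j\in(0,\frac12)$ and take $p_j=\mathrm{Ber}(\tau_j)$. Each $I_j$ is a strictly concave function of $p_j$ alone, which gives (U). Condition (S) holds with $v=0$, because $F_0>F_1$. Theorem 2 therefore applies, for either choice of $\sigma_0,\sigma_1$.

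For a code, let $\hat p=\hat p_1\hat p_2\hat p_3$ be the product of the types of the three codewords in a uniformly chosen frame. The cost of user $j$ is the expectation of $\sum_x\hat p_j(x)\kappa_j(x)$. The following bound is proved in Sec. VII.

**Proposition 1.** Under uniform reordering, every CQ channel from $(x_1,x_2,x_3)$ to a system $Y$ and every $\mathcal T\subseteq[3]$ satisfy
$$I(X_{\mathcal T};Y^n|X_{\mathcal T^c}\Pi)\le n\,\mathbb E\,I_{\hat p}(X_{\mathcal T};Y|X_{\mathcal T^c})+O(N\log(L+1)).$$

*Proof of Theorem 2.* Clearly (b) implies (a).

Assume (c), and use i.i.d. codebooks of slightly smaller rates. Reordering does not change their law. Rx $j$ treats its own signal as noise and decodes the users in $\mathcal N_j$. The inequalities in (c) are the conditions for the two-sender simultaneous decoder of [9, Thm. 2]. It then decodes its own message at any rate below $I_j(p)$ by successive decoding [19]. This proves (b).

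Now assume (a). A diagonal choice gives codes with $L,N\to\infty$, vanishing error, rates $R_j+o(1)$ and costs at most $\tau_j+o(1)$. Fano's inequality and Proposition 1 give $R_j\le\mathbb EI_j(\hat p)+o(1)$. By (U) and compactness,
$$\hat p\to p\quad\text{in probability}. \tag{6}$$

We prove (c) for $j=1$, the other cases being identical. Let $S=(\tilde X_2,\tilde X_3)$, and let $\Pi'$ be the permutations of users 2 and 3. Fix an integer $r$. Call the last $r$ slots of each frame *reserved*, and let $\mathcal O$ be the set of all other slots.

*Step 1: replacing Tx 1 by noise.* Let $\bar X$ be i.i.d. with law $p_1$, and let $\bar Y$ be the output of Rx 1 on input $(\bar X,S)$. Given their frame types, both $\tilde X_1$ and $\bar X$ are uniform on products of type classes. By (6), we can couple them, independently of $(S,\Pi')$, so that they differ in $o(n)$ slots on average. To do so, draw the types, arrange two words of those types to agree as much as possible, and apply a common uniform permutation in each frame.

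Let $\mathcal D$ consist of the slots of disagreement and the reserved slots. Conditioning on $\mathcal D$ and discarding its slots changes any of our entropies by at most $H(\mathcal D)+O(\mathbb E|\mathcal D|)=o(n)$. After this operation, $(\tilde X_1,Y_1^n,\Pi')$ and $(\bar X,\bar Y,\Pi')$ have the same state. Hence
$$nR_1-o(n)\le I(X_1;Y_1^n|\Pi)\le I(\tilde X_1;Y_1^n|\Pi')=I(\bar X_{\mathcal O};\bar Y_{\mathcal O}|\Pi')+o(n).$$

We now forget the coupling and take $\bar X$ independent of all codewords and permutations. By (6), $I(\bar X_{\mathcal O};\bar Y_{\mathcal O}S|\Pi')=nR_1+o(n)$. Subtraction gives
$$I(S;\bar X_{\mathcal O}\,|\,\bar Y_{\mathcal O}\Pi')=o(n). \tag{7}$$

*Step 2: separating the interferers.* Let $k\in\mathcal N_1$, and let $l$ be the third user. Take $u\ne u'$ and $v$ as in (S). For $t\in\mathcal O$, put $E_t=(\bar X_{\mathcal O\setminus t},\bar Y_{\mathcal O\setminus t},\Pi')$. Define
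$$e_t=\Omega\big((\tilde X_{k,t},\tilde X_{l,t})=(u,v),\ (\tilde X_{k,t},\tilde X_{l,t})=(u',v)\ \big|\ E_t\big).$$
By (S), (7) and Lemma 2, $\sum_{t\in\mathcal O}e_t=o(n)$.

Let $t'$ be a reserved slot in the frame of $t$. Exchanging the values $\pi_l(t)$ and $\pi_l(t')$ is a measure-preserving bijection on the values of $\Pi'$. It changes neither $\tilde X_{k,t}$ nor any input in $\mathcal O\setminus t$. Therefore *$e_t$ is unchanged if $\tilde X_{l,t}$ is replaced by $\tilde X_{l,t'}$ in its definition*.

Let $\Xi$ list the symbols of $S$ in all reserved slots, so that $H(\Xi)=o(n)$. Let $J$ be the first reserved slot in the frame of $t$ at which $\tilde X_l$ equals $v$, with $J=\infty$ if there is none. This is a function of $\Xi$. Splitting according to $J$ and using (P1) and (P2), we get
$$\Omega(\tilde X_{k,t}=u,\ \tilde X_{k,t}=u'\,|\,\Xi E_t)\le re_t+\mathbb P(J=\infty).$$
By (6), the average of the right side over $t\in\mathcal O$ is at most $(1-p_{\min})^r+o(1)$, where $p_{\min}=\min_vp_l(v)>0$.

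Sum over the pairs $u\ne u'$, apply (P3), and sum over $t$. This gives
$$H(X_k|\bar X_{\mathcal O}\bar Y_{\mathcal O}\Pi')\le c\,n(1-p_{\min})^{r/2}+o(n),$$
with a constant $c$ independent of $r$. By (7), the same bound holds for $H(X_k|\bar Y\Pi')$. This entropy does not depend on $r$, so it is $o(n)$.

*Step 3: the rate bounds.* For $\mathcal T\subseteq\mathcal N_1$, Step 2 and the independence of the codewords give
$$n\sum_{k\in\mathcal T}R_k\le H(X_{\mathcal T})+o(n)\le I(X_{\mathcal T};\bar Y|X_{\mathcal T^c}\Pi)+o(n).$$
Apply Proposition 1 to the channel averaged over $p_1$, which depends only on the inputs in $\mathcal N_1$. Together with (6), this proves (c). ∎

## V. Capacity Regions of 3to1-CQICs with Long Frames

Away from the interference-free point, Rx 1 may decode only part of the interference. We begin with commuting states and use classical notation.

**Theorem 3.** Let $\mathcal X_1$ be an abelian group of order $q$, let $\kappa_1=0$, and let $Y_1=X_1+Z$. Here $Z\in\mathcal X_1$ is the output of an arbitrary classical channel with inputs $(X_2,X_3)$. The classical channels $X_k\to Y_k$ and the costs $\kappa_k$, $k=2,3$, are also arbitrary.

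Let $\mathcal R$ be the closure of the set of rate-cost vectors that satisfy
$$R_k\le I(X_k;Y_k|Q),\qquad \mathbb E\kappa_k(X_k)\le\tau_k\qquad(k=2,3),$$
$$R_1+\sum_{k=2}^3\big[R_k-I(X_k;Y_k|U_kQ)\big]^+\le\log q-H(Z|U_2U_3Q) \tag{8}$$
for some PMF $p_Q\,p_{U_2X_2|Q}\,p_{U_3X_3|Q}$ on finite sets. Then $\mathcal R\subseteq\mathcal C_\mu$ for every $\mu$, and $\mathcal C_\infty=\mathcal R$.

**Example 3.** Take the commuting channel of Example 1, with $\delta_1\le\delta$ and no cost constraint. Put $\beta=\min\{1,c_1/c_2-1\}$. Then $\mathcal C_\infty$ is given by
$$R_2,R_3\le c_2,\qquad R_1+\max\{R_2,R_3\}+\beta\min\{R_2,R_3\}\le c_1 .$$
Without reordering, coset codes achieve this region with $\beta$ replaced by $0$ [1], [2].

To verify the formula, put $i_d(p)=h_b(p*d)-h_b(d)$. The convexity in Mrs. Gerber's lemma [20] gives $i_\delta(p)\le(c_2/c_1)\,i_{\delta_1}(p)$. Also $i_{\delta_1}(p_2*p_3)\ge\max_ki_{\delta_1}(p_k)$. Hence
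$$i_\delta(p_2)+\beta\,i_\delta(p_3)\le i_{\delta_1}(p_2*p_3),$$
and (8) yields $R_1+R_2+\beta R_3\le c_1$. The same holds with users 2 and 3 exchanged. Conversely, each vertex of the region satisfies (8) with uniform inputs and with either $U_k=X_k$ or constant $U_k$.

**Theorem 4.** Consider an additive 3to1-CQIC, whose states need not commute. Suppose that, for $k=2,3$, the link $W_k$ can be simulated from the output of $W_1$ erased with probability $1-\alpha_k$, where $\alpha_2+\alpha_3\le1$. Then $\mathcal C_\infty$, at budget $\tau$, consists of the triples with
$$R_1\le c_1-c_0,\qquad R_2\le c_2,\qquad R_3\le c_3,\qquad R_1+R_2+R_3\le c_1 .$$

Both channels of Example 1 satisfy the hypothesis when $1-2\delta\le\frac12(1-2\delta_1)$, with $\alpha_k=(1-2\delta)/(1-2\delta_1)$. The simulation replaces an erasure by $\frac12(\sigma_0+\sigma_1)$.

The two converses share a construction. Let $X=(X_2,X_3)$. Let $Z$ be the output of a CQ channel with inputs $(x_2,x_3)$, and let $V_k$ be the output of one with input $x_k$. Write $V=(V_2,V_3)$. All these outputs are generated from the reordered inputs, independently given those inputs.

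Put $r=\lfloor\sqrt L\rfloor$, reserve the last $2r$ slots of each frame, and let $\mathcal O$ be the other slots. For each frame $f$, draw an independent uniform $j_f\in\{0,\dots,r-1\}$, and call the first $j_f$ reserved slots *pinned*. Let $C$ list the numbers $j_f$, the frame types of $X_2$ and $X_3$, and the symbols of $\tilde X$ in pinned slots. For $t\in\mathcal O$, define
$$E_t=\big(\Pi,\ C,\ (Z_i)_{i\in\mathcal O,\,i<t},\ (V_i)_{i\in\mathcal O,\,i>t}\big).$$
The next proposition is proved in Sec. VII.

**Proposition 2.** Under uniform reordering with $L\to\infty$, the following hold uniformly over codes.

(i) The difference $I(X;Z^n|\Pi)-I(X;V^n|\Pi)$ is at least
$$\sum_{t\in\mathcal O}\Big[I(\tilde X_t;Z_t|E_t)-\sum_{k=2}^3I(\tilde X_{k,t};V_{k,t}|E_t)\Big]-o(n).$$

(ii) For every $t\in\mathcal O$, we have $I(\tilde X_{2,t};\tilde X_{3,t}|E_t)\le r^{-1}\log|\mathcal X_2|$.

(iii) Suppose the outputs are classical, and let $P_{k,t}$ be the conditional law of $\tilde X_{k,t}$ given $E_t$. There is a function $E_t^-$ of $E_t$ given which the random PMFs $P_{2,t}$ and $P_{3,t}$ are independent. Moreover, $\mathbb E[P_{k,t}|E_t^-]$ is within expected $\ell_1$ distance $\sqrt{|\mathcal X_k|/r}$ of the type of $X_k$ in the frame of $t$.

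*Proof of Theorem 3.* For achievability, take a time-sharing sequence that is constant on frames and a uniform codebook for Tx 1. Give Tx $k$ a superposition code with cloud rate $[R_k-I(X_k;Y_k|U_kQ)]^+$. Reordering preserves the law of these codebooks. After an arbitrarily small reduction of the rates, Rx $k$ decodes both of its layers.

Rx 1 decodes its message jointly with the two cloud centres, which it need not identify uniquely. Since $X_1$ is uniform,
$$I(X_1U_{\mathcal T};Y_1|U_{\mathcal T^c}Q)=\log q-H(Z|U_2U_3Q)\quad\text{for every }\mathcal T\subseteq\{2,3\}.$$
So (8) implies all the packing conditions, and $\mathcal R\subseteq\mathcal C_\mu$.

For the converse, note that $\mathcal R$ is closed and convex. It is also preserved by lowering rates and raising costs. It therefore suffices to bound $\sum_j\lambda_jR_j-\sum_k\nu_k\tau_k$ on $\mathcal C_\infty$ by its supremum on $\mathcal R$, for nonnegative weights. By scaling and continuity we may take $\lambda_1=1$. Choose a diagonal sequence of codes as in Sec. IV.

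Put $\theta_k=\min\{\lambda_k,1\}$, and let $V_k$ be $Y_k$ erased with probability $1-\theta_k$. For any set $\mathcal A$ of slots, the chain rule and memorylessness give
$$I(X_k;Y_{k,\mathcal A}|\Pi)\ge\sum_{t\in\mathcal A}I(X_k;Y_{k,t}|Y_k^{t-1}\Pi).$$
Averaging over the unerased set gives $I(X_k;V_k^n|\Pi)\ge\theta_kI(X_k;Y_k^n|\Pi)$. Fano's inequality and the independence of the users now imply
$$n(R_1+\theta_2R_2+\theta_3R_3)\le n\log q-\big[H(Z^n|\Pi)-I(X;V^n|\Pi)\big]+o(n). \tag{9}$$

For a joint input PMF $P$, define $\varphi(P)=H_P(Z)-\sum_k\theta_kI_P(X_k;Y_k)$. Let
$$\Gamma(p_2,p_3)=\inf\ \mathbb E\,\varphi(P_2\times P_3),$$
where $P_2,P_3$ range over independent, finitely valued random PMFs with means $p_2,p_3$. Equivalently, $\Gamma$ is the infimum of $H(Z|U_2U_3)-\sum_k\theta_kI(X_k;Y_k|U_k)$ over independent pairs $(U_k,X_k)$ with $X_k\sim p_k$.

The function $\varphi$ is bounded and uniformly continuous, and so is $\Gamma$. To see the latter, take the stochastic matrix $M$ given by a maximal coupling of $p_k$ and $p_k'$. Then $P_kM$ has mean $p_k'$, and $\mathbb E\|P_kM-P_k\|_1\le\|p_k-p_k'\|_1$.

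Let $P_t$ be the conditional law of $\tilde X_t$ given $E_t$. We have
$$\begin{aligned}H(Z^n|\Pi)-I(X;V^n|\Pi)&\ge\sum_{t\in\mathcal O}\mathbb E\varphi(P_t)-o(n)\\&\ge\sum_{t\in\mathcal O}\mathbb E\varphi(P_{2,t}\times P_{3,t})-o(n)\\&\ge n\,\mathbb E\,\Gamma(\hat p_2,\hat p_3)-o(n).\end{aligned}$$
The first line is Proposition 2(i), after adding $\sum_tH(Z_t|\tilde X_t)$. The second uses (ii) and Pinsker's inequality. The third conditions on $E_t^-$ and uses (iii) and the continuity of $\Gamma$.

Insert this in (9), and bound the remaining terms $(\lambda_k-\theta_k)R_k$ by Proposition 1. The weighted sum is then at most the supremum, over independent pairs $(U_k,X_k)$, of
$$\log q-H(Z|U_2U_3)+\sum_{k=2}^3\big[\theta_kI(X_k;Y_k|U_k)+(\lambda_k-\theta_k)I(X_k;Y_k)-\nu_k\mathbb E\kappa_k(X_k)\big]. \tag{10}$$

It remains to find a point of $\mathcal R$ whose weighted sum is at least (10). Take $\tau_k=\mathbb E\kappa_k(X_k)$. Take $R_k=I(X_k;Y_k)$ if $\lambda_k>1$, and $R_k=I(X_k;Y_k|U_k)$ otherwise. Choose $R_1$ to give equality in (8). The weighted sum equals (10), and the point lies in $\mathcal R$ if $R_1\ge0$. If $R_1<0$, replace it by $0$. This raises the weighted sum, and the new point satisfies (8) with constant $U_2,U_3$. ∎

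*Proof of Theorem 4.* For achievability with $R_1>0$, choose the budget $\tau'\le\tau$ at which the interference-free capacity of user 1 equals $R_1$. At that budget $c_0=c_1-R_1$, and Theorem 1 applies for every $\mu$. The case $R_1=0$ follows by closure.

The three individual bounds are point-to-point converses, with the interference given to Rx 1. For the sum bound, let $Z$ be the output of $W_1$ on input $x_2\oplus x_3$, and take $V_k=Y_k$. Fano's inequality and the symmetry of $W_1$ give
$$nR_1\le nc_1-I(X;Z^n|\Pi)+o(n),\qquad n(R_2+R_3)\le I(X;V^n|\Pi)+o(n).$$
It therefore suffices to show that each bracket in Proposition 2(i) is at least $-1/r$.

Drop the index $t$. Let $Y_k'$ be a fresh output of $W_1$ on input $\tilde X_k$, and let $\{k,l\}=\{2,3\}$. A known $\tilde X_l$ can be removed from $Z$ by a unitary, so
$$\begin{aligned}I(\tilde X;Z|E)&\ge I(\tilde X_k;Y_k'|\tilde X_lE)\\&=I(\tilde X_k;Y_k'|E)-I(Y_k';\tilde X_l|E)\\&\ge I(\tilde X_k;Y_k'|E)-1/r.\end{aligned}$$
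The last line uses data processing and Proposition 2(ii). The hypothesis gives $I(\tilde X_k;V_k|E)\le\alpha_kI(\tilde X_k;Y_k'|E)$. Since $\alpha_2+\alpha_3\le1$, the bracket is at least $-1/r$. ∎

## VI. Proof of Lemmas

### A. Proof of Lemma 1

We use nested projectors, as in [9] and [1]. Let $\omega_x=\bigotimes_t\omega_{x_t}$. Let $\omega'_x$ be its average over the coset $x\oplus\Lambda$, and let $\bar\omega$ be its average over all words.

Put $H_0=H(\omega_0)$. Each of these three states is unitarily equivalent to the $N$-th tensor power of a fixed state. Their entropies are $nH_0$, $n(H_0+a(W))$ and $n(H_0+\chi_1(W))$, respectively.

Let $\xi=\epsilon/3$. For each state, take the projector onto the eigenvalues within a factor $2^{n\xi}$ of $2^{-H}$, where $H$ is its entropy. Call these projectors $P_x$, $P'_x$ and $\bar P$. Note that $P'_x$ depends only on the coset of $x$. Define
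$$\Upsilon_x=\bar PP'_xP_xP'_x\bar P .$$

For $v\in\Lambda$, the unitary $\bigotimes_t\Theta^{v_t}$ commutes with $P'_x$ and takes $\omega_x$ to $\omega_{x\oplus v}$. Hence $\operatorname{tr}P'_x\omega_x=\operatorname{tr}P'_x\omega'_x\to1$. The same argument gives $\operatorname{tr}\bar P\omega_x\to1$, and typicality gives $\operatorname{tr}P_x\omega_x\to1$. By the gentle operator lemma, $\operatorname{tr}\Upsilon_x\omega_x\to1$ uniformly in $x$.

Use the square-root measurement built from the operators $\Upsilon_{x(i)}$. By the Hayashi–Nagaoka inequality [21], the error for $x=x(i)$ is at most
$$2(1-\operatorname{tr}\Upsilon_x\omega_x)+4\sum_{i'\ne i}\operatorname{tr}\Upsilon_{x(i')}\omega_x .$$

Write $x'=x(i')$. For an index of the first kind, $x$ and $x'$ are independent, so
$$\mathbb E\operatorname{tr}\Upsilon_{x'}\omega_x\le\|\bar P\bar\omega\bar P\|\;\mathbb E\operatorname{tr}P_{x'}\le2^{-n(\chi_1(W)-2\xi)}.$$
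For an index of the second kind, $P'_{x'}=P'_x$ and $P_{x'}\le2^{n(H_0+\xi)}\omega_{x'}$, so
$$\mathbb E[\Upsilon_{x'}|x]\le2^{n(H_0+\xi)}\bar PP'_x\omega'_xP'_x\bar P\le2^{-n(a(W)-2\xi)}I .$$
The sum over $i'$ thus has expectation at most $2\cdot2^{-n\epsilon/3}$. ∎

### B. Proof of Lemma 2

Put $E=(K^{t-1},Y_{\sim t},C)$ and $\epsilon_t=I(S_t;K_t|Y_tE)$. The chain rule gives $\sum_t\epsilon_t\le I(S^M;K^M|Y^MC)$. Let $p_u=\mathbb P(S_t=u)$. Given $S_t=u$, the state of $K_tY_tE$ is a product $\zeta_u\otimes\eta_u$ of normalized states.

The Fawzi–Renner theorem [22] states that, for every state $\rho^{ABD}$, some channel $\mathcal E:D\to BD$ satisfies $F(\rho^{ABD},\mathcal E(\rho^{AD}))\ge2^{-I(A;B|D)/2}$. Apply it with $A=S_t$, $B=K_t$ and $D=Y_tE$, and put
$$\beta_u^2=2-2F\big(\zeta_u\otimes\eta_u,\ \mathcal E(\zeta_u^Y\otimes\eta_u)\big).$$
Since $S_t$ is classical, $\sum_up_u\beta_u^2\le2(1-2^{-\epsilon_t/2})\le\epsilon_t$.

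By Uhlmann's theorem, any three states satisfy $|F(\rho,\sigma)-F(\rho',\sigma)|\le\sqrt{2-2F(\rho,\rho')}$. Multiplicativity and monotonicity of the fidelity then give
$$\begin{aligned}F(\zeta_s^Y,\zeta_{s'}^Y)F(\eta_s,\eta_{s'})&\le F\big(\mathcal E(\zeta_s^Y\otimes\eta_s),\ \mathcal E(\zeta_{s'}^Y\otimes\eta_{s'})\big)\\&\le F(\zeta_s,\zeta_{s'})F(\eta_s,\eta_{s'})+\beta_s+\beta_{s'}.\end{aligned}$$
So $\gamma F(\eta_s,\eta_{s'})\le\beta_s+\beta_{s'}$, and
$$\Omega(S_t=s,S_t=s'|E)=\sqrt{p_sp_{s'}}\,F(\eta_s,\eta_{s'})\le2\sqrt{\epsilon_t}/\gamma .$$
Enlarge $E$ to $K_{\sim t}Y_{\sim t}C$ using (P1). Averaging over $t$ and using the concavity of the square root completes the proof. ∎

## VII. Proof of Propositions

### A. Proof of Proposition 1

Let $T_f$ be the triple of types in frame $f$, and let $f(t)$ be the frame containing slot $t$. Then
$$H(Y^n|X_{\mathcal T^c}\Pi)\le H(T_1\cdots T_N)+\sum_tH(Y_t|\tilde X_{\mathcal T^c,t}T_{f(t)}),$$
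and the first term on the right is $O(N\log(L+1))$. Also
$$H(Y^n|X_1X_2X_3\Pi)=\sum_tH(Y_t|\tilde X_{1,t}\tilde X_{2,t}\tilde X_{3,t}T_{f(t)}).$$
The three permutations are independent and uniform. Hence, given $T_{f(t)}$, the inputs in slot $t$ are independent and have those types as their laws. Subtracting the two displays proves the claim. ∎

### B. Proof of Proposition 2

(i) We have $H(C)=O(N(r+\log L))=o(n)$, and there are $2rN=o(n)$ reserved slots. Conditioning on $C$ and discarding the reserved outputs therefore changes each mutual information by $o(n)$. Replacing $V_t$ by $Z_t$ one slot at a time gives the telescoping identity
$$H(Z_{\mathcal O}|\Pi C)-H(V_{\mathcal O}|\Pi C)=\sum_{t\in\mathcal O}\big[H(Z_t|E_t)-H(V_t|E_t)\big].$$
Given $X$ as well, the entropies on the left become $\sum_tH(Z_t|\tilde X_t)$ and $\sum_{t,k}H(V_{k,t}|\tilde X_{k,t})$. Each of these terms is unchanged by further conditioning on $E_t$. Strong subadditivity gives $H(V_t|E_t)\le\sum_kH(V_{k,t}|E_t)$, and (i) follows.

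(ii) Let $f$ be the frame of $t$. Write $E^{(j)}$ for $E_t$ with $j_f$ fixed to $j$, for $0\le j\le r$. Put $g_j=H(\tilde X_{2,t}|E^{(j)})$, which lies in $[0,\log|\mathcal X_2|]$.

For $j<r$, let $t'$ be reserved slot number $j+1$ of this frame. Exchanging $\pi_3(t)$ and $\pi_3(t')$ preserves the law of $\Pi$. It also leaves every part of $E^{(j)}$ other than $\Pi$ unchanged. Thus
$$H(\tilde X_{2,t}|\tilde X_{3,t}E^{(j)})=H(\tilde X_{2,t}|\tilde X_{3,t'}E^{(j)})\ge g_{j+1}.$$
So $I(\tilde X_{2,t};\tilde X_{3,t}|E^{(j)})\le g_j-g_{j+1}$. Averaging over $0\le j<r$ proves (ii).

(iii) Form $E_t^-$ from $E_t$ by deleting the values of $\pi_2$ and $\pi_3$ at slot $t$ and at the unpinned reserved slots of its frame. Let $\mathcal F_k$ be the set of deleted values of $\pi_k$. It is determined by $E_t^-$ and has at least $r$ elements.

Given $E_t^-$, the deleted assignments are uniform bijections onto $\mathcal F_2$ and $\mathcal F_3$. They are independent of each other and of $X$. Therefore $P_{k,t}$ is obtained by choosing a uniform index in $\mathcal F_k$ and taking the conditional law, given $E_t^-$, of that symbol of $X_k$. The choices for $k=2,3$ are independent, which proves the first assertion.

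It also follows that $\mathbb E[P_{k,t}|E_t^-]$ is the conditional expectation of the type of $X_k$ on $\mathcal F_k$. Given $X$ and $j_f$, the set $\mathcal F_k$ is a uniform sample from the frame, drawn without replacement. Its type is therefore within expected $\ell_1$ distance $\sqrt{|\mathcal X_k|/r}$ of the frame type. The frame type is part of $E_t^-$, so Jensen's inequality gives the second assertion. ∎

## References

[1] T. A. Atif, A. Padakandla and S. S. Pradhan, "Achievable rate-region for 3-user classical-quantum interference channel using structured codes," arXiv:2103.03978, 2021.

[2] A. Padakandla, A. G. Sahebi and S. S. Pradhan, "An achievable rate region for the three-user interference channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] I. Bernard and A. Padakandla, "Rate loss in quantum channels with classical state and applications for quantum broadcast channels," arXiv:2606.07409, 2026.

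[4] B. Bandemer, A. El Gamal and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] M. Heidari, F. Shirani and S. S. Pradhan, "On the necessity of structured codes for communications over MAC with feedback," arXiv:1702.05544, 2017.

[6] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] V. R. Cadambe and S. A. Jafar, "Interference alignment and a noisy interference regime for many-to-one interference channels," arXiv:0912.3029, 2009.

[8] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[9] O. Fawzi, P. Hayden, I. Savov, P. Sen and M. M. Wilde, "Classical communication over a quantum interference channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

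[10] N. Liu and A. J. Goldsmith, "Capacity regions and bounds for a class of Z-interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[13] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[14] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, vol. 333, 2018.

[15] M. M. Wilde, *Quantum Information Theory*. Cambridge Univ. Press, 2013.

[16] G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, "The quantum Wasserstein distance of order 1," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

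[17] G. De Palma and D. Trevisan, "The Wasserstein distance of order 1 for quantum spin systems on infinite lattices," *Ann. Henri Poincaré*, vol. 24, 2023.

[18] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[19] A. Winter, "The capacity of the quantum multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[20] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[21] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[22] O. Fawzi and R. Renner, "Quantum conditional mutual information and approximate Markov chains," *Commun. Math. Phys.*, vol. 340, 2015.
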